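\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\eff}{\mathit{eff}}

\title{The number of subjects needed for optimal cross-over designs\\ under full interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study cross-over designs for the total effects of $t$ treatments in $k$ periods, when direct and carry-over effects may interact arbitrarily. For every $k\ge4$ and $t\ge2$, we characterise all universally optimal approximate designs and determine the form of their sequences. We then find how closely the optimum can be approached with few subjects. For fixed $k\ge5$, and $N$ between $t$ and a constant multiple of $t^3$, the smallest loss of $A$- or $D$-efficiency among designs with $N$ subjects has exact order $(t/N)^{1/2}$. The smallest universally optimal design has order $t^3$ distinct sequences. With $t(t-1)$ subjects, designs that use all changes of treatment equally often have efficiency bounded away from $1$, whereas suitable unbalanced designs have $A$-, $D$- and $E$-efficiency tending to $1$.
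\end{abstract}

\section{Introduction}

The response of a subject in a cross-over trial may depend on the preceding treatment $v$ as well as on the current treatment $u$. Write $\xi_{uv}$ for their joint effect. The usual model makes $\xi_{uv}$ the sum of a direct effect and a carry-over effect. Kempton, Ferris and David (2001) take these two effects to be proportional, and Afsarinejad and Hedayat (2002) distinguish self from mixed carry-over. The full interaction model of Sen and Mukerjee (1987) leaves $\xi_{uv}$ unrestricted.

If the treatment selected by the trial is to be given continuously, the parameters that matter are the total effects $\phi_u=\xi_{uu}$ [Bailey and Druilhet (2004)]. Optimal designs for them have been obtained with the maximin method of Kushner (1997) and Kunert and Martin (2000). Druilhet and Tinsson (2014) treat self and mixed carry-over. Kong, Zhang and Zheng (2022) treat additive circular models. They describe all optimal designs by linear equations, as do Kushner (1997) and Zheng (2015) for direct effects, and they show the importance of sequences made of runs of nearly equal length.

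The closest work is that of Bailey and Druilhet (2014), on the full interaction model. They prove that a symmetric design solving a maximin problem is universally optimal, and solve that problem for $k\le7$ and various $t\le30$. They observe that each treatment occupies a single run in all their solutions, and they conjecture the solution for $k=4$. Symmetric designs are very large, since one sequence with $r$ treatments generates $t!/(t-r)!$ sequences. They therefore also propose balanced designs with $t(t-1)$ subjects, whose efficiencies they compute for $t\le10$. This leaves open how small an optimal design can be, and what can be achieved with a given number of subjects. We know of no later answer to these questions.

The present paper answers both, up to constants depending only on $k$. Its main result, Theorem~\ref{thm:main}, shows that for $k\ge5$ and $t\le N\le\kappa_0t^3$,
\[
\kappa_0\sqrt{t/N}\ \le\ 1-\max_d \eff(d)\ \le\ K_0\sqrt{t/N}.
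\]
Here the maximum is over all exact designs with $N$ subjects, and $\eff$ is the $A$- or $D$-efficiency relative to the optimal approximate design. The lower bound holds for every design with at most $N$ distinct sequences, however they are weighted. If all changes of treatment must occur equally often, the loss is at least of order $\min(1,t^2/N)$. Thus balance is harmful when treatments are numerous.

The proof needs precise information on the approximate optimum, which Sections~\ref{sec:info}--\ref{sec:ex} supply for all $k\ge4$ and $t\ge2$. There we replace the sufficient condition of Bailey and Druilhet by a necessary and sufficient one, prove that their observation about runs holds in general, and prove their conjecture.

\section{The designs and the model}

There are $n$ subjects, $t\ge2$ treatments and $k\ge4$ periods. A design $d$ gives treatment $d(i,j)$ to subject $i$ in period $j$, and we put $d(i,0)=0$. The models without and with period effects are
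\begin{align}
y_{ij}&=\beta_i+\xi_{d(i,j),d(i,j-1)}+\varepsilon_{ij},\label{m1}\\
y_{ij}&=\alpha_j+\beta_i+\xi_{d(i,j),d(i,j-1)}+\varepsilon_{ij}.\label{m2}
\end{align}
All effects are fixed, and the errors are uncorrelated with mean zero and a common variance. We call a pair $e=(u,v)$, with $1\le u\le t$ and $0\le v\le t$, a \emph{cell}. It is a \emph{nuisance cell} if $v\ne u$, and a \emph{transition} if $v\notin\{0,u\}$. The parameters of interest are the contrasts of $\phi=(\xi_{11},\dots,\xi_{tt})'$.

Let $\pi(s)$ be the proportion of subjects receiving the sequence $s$. In an approximate design, $\pi$ is an arbitrary probability distribution. Let $X_s$ be the incidence matrix of periods and cells for $s$, and let $Q_m=I_m-m^{-1}J_m$, where $J_m$ is the matrix of ones. Inequalities between symmetric matrices refer to the Loewner ordering.

\section{Information matrices for total effects}\label{sec:info}

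\subsection{A decomposition of the information matrix}

Under model (\ref{m1}), the information matrix for $\xi$ is $M_d=n\sum_s\pi(s)X_s'Q_kX_s$. The information matrix $C_d$ for $\phi$ is a Schur complement of $M_d$ [see Pukelsheim (1993)], so that
\begin{equation}\label{ext}
\theta'C_d\theta=\min\{\xi'M_d\xi:\ \xi_{uu}=\theta_u\text{ for all }u\},\qquad\theta\in\mathbb R^t .
\end{equation}
Taking $\xi$ constant shows that the rows of $C_d$ sum to zero.

Let $f_u$ be column $u$ of $Q_t$. For $\gamma=(a,b,c)\in\mathbb R^3$, attach to the cells the vectors
\begin{equation}\label{z}
z_{uu}=f_u,\qquad z_{u0}=cf_u,\qquad z_{uv}=af_u+bf_v\quad(v\notin\{0,u\}).
\end{equation}
These are the rows of the invariant matrix $L_\gamma$ of Bailey and Druilhet (2014), projected onto the contrasts. The projection leaves three of their five parameters. Write $z_j(s)$ for the vector of the cell that $s$ uses in period $j$, $\bar z(s)$ for the mean of these $k$ vectors, and $n_e(s)$ for the number of times that $s$ uses $e$. Put
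\begin{gather*}
S_d=n\sum_s\pi(s)\sum_j\{z_j(s)-\bar z(s)\}\{z_j(s)-\bar z(s)\}',\qquad
h_s(\gamma)=\sum_j\|z_j(s)-\bar z(s)\|^2,\\
G_e=n\sum_s\pi(s)n_e(s)\{z_e-\bar z(s)\},\qquad R_e=n\sum_s\pi(s)n_e(s).
\end{gather*}

\begin{lemma}\label{lem:dec}
For every $d$ and $\gamma$ we have $C_d=S_d-\Delta_d$, where
\begin{equation}\label{Delta}
\theta'\Delta_d\theta=\max_\eta\Big\{2\sum_e\eta_eG_e'\theta-\eta'M_d\eta\Big\}
\end{equation}
and $\eta$ ranges over the vectors supported on the nuisance cells. In particular,
\begin{equation}\label{trace}
\tr C_d=n\sum_s\pi(s)h_s(\gamma)-\tr\Delta_d,\qquad \Delta_d\ge\sum_e G_eG_e'/R_e,
\end{equation}
the last sum being over the nuisance cells with $R_e>0$. Moreover, $\Delta_d=0$ if and only if $G_e=0$ for every nuisance cell.
\end{lemma}

\begin{proof}
All three matrices annihilate constant vectors. For a contrast $\theta$, the vectors allowed in (\ref{ext}) are those of the form $\xi_e=z_e'\theta-\eta_e$. Expanding the quadratic form gives (\ref{Delta}). The lower bound on $\Delta_d$ follows from $\eta'M_d\eta\le\sum_eR_e\eta_e^2$, and the last assertion is then immediate.
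\end{proof}

\subsection{Runs and patterns}

A \emph{run} is a maximal set of consecutive periods with the same treatment. The \emph{pattern} of a sequence is the list $\ell=(\ell_1,\dots,\ell_r)$ of its run lengths. A sequence is \emph{simple} if its runs have distinct treatments. Put
\[
q=1-1/t,\qquad\sigma=a+b,\qquad D=a^2+b^2-\sigma^2/t .
\]
Give run $i$ the \emph{weight} $\omega_i=\ell_i-1+o_i$, where the \emph{offsets} are
\[
o_1=b+c,\qquad o_i=\sigma\quad(1<i<r),\qquad o_r=a,
\]
except that $o_1=c$ if $r=1$. Let $\omega_s(u)$ be the total weight of the runs of treatment $u$, and let $\Omega=\sum_i\omega_i=k-r+c+(r-1)\sigma$. Then $k\bar z(s)=\sum_u\omega_s(u)f_u$, and so
\begin{equation}\label{h}
h_s(\gamma)=q(k-r+c^2)+(r-1)D-\frac1k\Big\{\sum_u\omega_s(u)^2-\frac{\Omega^2}{t}\Big\}.
\end{equation}
For a simple sequence the sum equals $\sum_i\omega_i^2$, and we write $h_\ell$ for $h_s$. We also use these polynomials with $t=\infty$. This means that $1/t=0$ and that the $f_u$ are orthonormal.

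Each $h_s$ is convex. If $t\ge3$ and $2\le r<k$, it is strictly convex. Indeed, its quadratic part is obtained by replacing each $z_{uu}$ by $0$, so it vanishes only if the vectors of all periods vanish, which forces $\gamma=0$. Keeping only the periods in which a treatment follows itself, we also obtain, for every $\gamma$,
\begin{equation}\label{low}
h_{(2,k-2)}(\gamma)\ge1,\qquad\text{and}\qquad h_{(2,k-2)}(\gamma)\ge4/3\quad\text{if }k\ge5 .
\end{equation}

\subsection{The model with period effects}

Let $\widetilde C_d$ be the information matrix for $\phi$ under model (\ref{m2}), and put $H_j=n\sum_s\pi(s)\{z_j(s)-\bar z(s)\}$.

\begin{lemma}\label{lem:per}
We have $\widetilde C_d\le C_d$. Moreover, $\widetilde C_d=S_d$ if and only if $G_e=0$ for every nuisance cell and $H_j=0$ for every period.
\end{lemma}

\begin{proof}
The value $\theta'\widetilde C_d\theta$ is the minimum of $n\sum_s\pi(s)\|Q_k(X_s\xi+\alpha)\|^2$ over $\alpha\in\mathbb R^k$ and the vectors $\xi$ in (\ref{ext}). Taking $\alpha=0$ gives the inequality. The stated conditions are the normal equations for $\xi_e=z_e'\theta$, $\alpha=0$ to be a minimiser for every contrast $\theta$.
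\end{proof}

\section{Universally optimal approximate designs}\label{sec:opt}

\subsection{Condition for optimal designs}

Let $\gamma^*$ minimise $\max_sh_s(\gamma)$, and let $h^*$ be the minimum. It exists because $h_{(2,k-2)}$ is a strictly convex quadratic; when $t=2$, only $a-b$ matters and we fix $b=0$. Call $s$ \emph{active} if $h_s(\gamma^*)=h^*$. By the usual condition for minimising a maximum of differentiable convex functions, there is a distribution $\pi^*$ on the active sequences with
\begin{equation}\label{grad}
\sum_s\pi^*(s)\nabla h_s(\gamma^*)=0 .
\end{equation}
The next result is the analogue of Kushner's (1997) equations for the present model.

\begin{proposition}\label{prop:equiv}
An approximate design is universally optimal under model (\ref{m1}) if and only if, at $\gamma=\gamma^*$,
\begin{equation}\label{eqs}
G_e=0\ \text{ for every nuisance cell},\qquad G_{uu}=\frac{nh^*}{t-1}f_u\ \text{ for every }u .
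\end{equation}
It is universally optimal under model (\ref{m2}) if and only if, in addition, $H_j=0$ for every $j$. In each case an optimal design uses only active sequences and has information matrix $nh^*Q_t/(t-1)$. Some design with at most $(t-1)(t^2+t+k)+1$ distinct sequences is optimal under both models.
\end{proposition}

\begin{proof}
By Lemmas \ref{lem:dec} and \ref{lem:per}, $\tr\widetilde C_d\le\tr C_d\le nh^*$ for every $d$. The second inequality is an equality exactly when $\Delta_d=0$ and all sequences used are active.

Average $\pi^*$ over the permutations of the treatments, which preserves (\ref{grad}). For the resulting design and a transition $(u,v)$, the contrast $G_{uv}$ is invariant under the permutations fixing $u$ and $v$. So it lies in the span of $f_u$ and $f_v$. Similarly, $G_{u0}$ is a multiple of $f_u$, and $H_j=0$. By symmetry, the three equations (\ref{grad}) say that $G_{uv}'f_u=G_{uv}'f_v=G_{u0}'f_u=0$. Hence $G_e=0$ on all nuisance cells, and $\widetilde C_d=C_d=S_d=nh^*Q_t/(t-1)$. This matrix is completely symmetric with maximal trace, so the design is universally optimal [Kiefer (1975)]. Any other universally optimal design is $D$-optimal, and has the same matrix by the arithmetic--geometric mean inequality.

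Now let $d$ be any design with $G_e=0$ on the nuisance cells. Since $\sum_eG_e=0$, we have $\sum_uG_{uu}=0$. Thus row $u$ of $C_d=S_d=\sum_uf_uG_{uu}'$ is $G_{uu}'$. This proves the criterion (\ref{eqs}), and Lemma \ref{lem:per} gives the criterion for model (\ref{m2}). Finally, these conditions and $\sum_s\pi(s)=1$ amount to at most $(t-1)(t^2+t+k)+1$ linear equations. An extreme nonnegative solution has at most that many nonzero entries.
\end{proof}

\subsection{Determination of the optimal sequences}

In this subsection $3\le t\le\infty$ and $q'=1-2/t$. We first solve the minimax problem over simple sequences, and then show that the other sequences are inactive.

For each pattern with $2\le r\le\min(k,t)$, consider the differentiable convex function
\begin{align*}
\tilde h_\ell&=h_\ell+\frac1k\Big(\frac1r-\frac1t\Big)\min(\Omega,0)^2\\
&=q(k-r+c^2)+(r-1)D-\frac1k\sum_i\Big(\omega_i-\frac\Omega r\Big)^2-\frac1k\Big(\frac1r-\frac1t\Big)\max(\Omega,0)^2 .
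\end{align*}
Let $\gamma=(a,b,c)$ minimise $\max_\ell\tilde h_\ell$, with minimum $\tilde h\ge1$. Choose a distribution on the maximising patterns for which the mean gradient is zero, and denote its expectation by $\E$. With $\bar o$ the mean offset of a pattern, put
\[
P=\Big(1-\frac rt\Big)\frac{\max(\Omega,0)}k,\qquad
p_i=\frac Pr+\frac{(\ell_i-k/r)+(o_i-\bar o)}k ,
\]
so that $\sum_ip_i=P\ge0$. Put also
\[
x=\E p_1,\quad y=\E p_r,\quad \bar P=\E P,\quad\rho=\E(r-1)\ge1,\quad A=a-\sigma/t,\quad\delta=b+c-a .
\]
The vanishing of the mean gradient reads
\begin{equation}\label{stat}
qc=x,\qquad\rho A=\bar P-x,\qquad\rho(b-\sigma/t)=\bar P-y .
\end{equation}
We shall use the bounds $\bar P/k\le\E(P/r)\le\bar P/2$ and the identities
\begin{gather}
\rho(a-b)=y-x,\qquad \bar P=qc+\rho A,\qquad A=q(a-b)+q'b=q\sigma-b,\label{id}\\
o_1-\bar o=c-a-(c-\sigma)/r,\qquad o_1+o_r-2\bar o=(1-2/r)(c-\sigma).\notag
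\end{gather}
A maximising pattern minimises $\sum_i\omega_i^2$ among the patterns with the same $r$. Exchanging two of its lengths shows that
\begin{equation}\label{swap}
o_i<o_j\ \Longrightarrow\ \ell_i\ge\ell_j .
\end{equation}
Since $\delta=o_1-o_r$, it follows from (\ref{id}) and (\ref{swap}) that
\begin{equation}\label{ends}
\rho k(b-a)\le\delta\ \text{ if }\delta>0,\qquad(\rho k-1)(a-b)\le-c\ \text{ if }\delta<0 .
\end{equation}
If $\delta<0$ then $a-b>c$, so the second inequality shows that
\begin{equation}\label{dc}
\delta<0\ \Longrightarrow\ c<0 .
\end{equation}

\begin{lemma}\label{lem:sign}
We have $a,b,c\ge0$, and either $a>0$ or $\gamma=0$.
\end{lemma}

\begin{proof}
\emph{Suppose that $b<0$.} If $\delta<0$, then $c<0$, and (\ref{ends}) gives $\rho(a-b)\le-c$. Hence $\bar P=qc+\rho q(a-b)+\rho q'b<0$, which is impossible.

If $\delta\ge0$, then $A<qc$, so $\bar P\ge0$ gives $c>0$ and $A\ge-qc$. Also $c-\sigma=\delta-2b>0$. The middle offsets are smaller than both end offsets, so $\ell_1+\ell_r\le2k/r$ by (\ref{swap}). Therefore $x+y\le\bar P+q'(c-\sigma)/k$. By (\ref{stat}),
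\[
\rho q'b=q(\bar P-y)+(\bar P-x)/t=\bar P-q(x+y)+q'x\ge qq'\{(k-1)c+\sigma\}/k .
\]
As $q\sigma=A+b\ge b-qc$, we get $\rho kb\ge(k-2)qc+b>b$, a contradiction. Thus $b\ge0$.

\emph{Suppose that $c<0$.} By (\ref{id}), $A>0$. Hence $a>0$, $c-\sigma<0$ and $\bar P\ge qc+A$. If $\delta<0$, the first offset is strictly the smallest, so $\ell_1\ge k/r$. Since $r\le t$, we have $o_1-\bar o\ge c-a-(c-\sigma)/t=qc-A$. Thus $kqc=kx\ge\bar P+qc-A\ge2qc$, which is impossible.

If $\delta\ge0$, then $o_r\le o_1<\sigma$, so $\ell_1+\ell_r\ge2k/r$. Using $2A-q'\sigma=a-b$, we get
\[
2kqc+\rho k(a-b)=k(x+y)\ge2\bar P+q'(c-\sigma)\ge(2q+q')c+(a-b).
\]
This is impossible because $a-b\le c<0$. Thus $c\ge0$.

\emph{Suppose that $a\le0$.} Then $A=qa-b/t\le0$, so $\bar P\le x$. If $c>0$, the first offset is strictly the largest, and no offset is below $o_r$. So $\ell_1\le k/r$ and $o_1-\bar o\le(1-1/r)\delta\le q\delta$. By (\ref{ends}), $\delta\le ck/(k-1)$. Therefore $0<x\le x/2+x/(k-1)$, contrary to $k\ge4$. So $c=0$. Then $A=0$ by (\ref{id}), and hence $a=b=0$.
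\end{proof}

It follows that all weights are nonnegative. Thus $\tilde h_\ell$ and $h_\ell$ have the same value and gradient at $\gamma$, and
\begin{equation}\label{p}
p_i=(\omega_i-\Omega/t)/k .
\end{equation}
In particular, $\E h_\ell$ has its minimum $\tilde h$ at $\gamma$. Since $h_\ell(0)=0$ when $r=k$, patterns with $r<k$ have positive probability.

\begin{lemma}\label{lem:size}
We have $c\le1$ and $\sigma\le1$, and the offsets $b+c$ and $\sigma$ lie in $[a,a+1)$. If a pattern minimises $\sum_i\omega_i^2$ for a given $r\ge2$, then its lengths differ by at most $1$, and so do its weights. Finally, $q-D>1/4$.
\end{lemma}

\begin{proof}
By (\ref{p}), $p_1\le q\Omega/k$. Also
\[
2P-p_1-p_r=\frac1k\Big\{2\Omega\Big(1-\frac{r-1}t\Big)-\omega_1-\omega_r\Big\}\le\frac{(r-1)q'\Omega}k ;
\]
there is equality for $r=2$, and for $r\ge3$ it suffices to drop $\omega_1$ and $\omega_r$. Hence (\ref{stat}) gives $c\le\E\Omega/k$ and $\rho\sigma\le\E\{(r-1)\Omega\}/k$. If $\mu=\max(c,\sigma)>1$, then $\Omega\le k-r+r\mu\le k\mu$, strictly when $r<k$. This would give $c<\mu$ and $\sigma<\mu$. So $\mu\le1$, and $\Omega\le k$.

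By (\ref{dc}), $\delta\ge0$. If $\delta>0$, then $\ell_1\le\ell_r$, so $2\omega_1\le\Omega+\delta$. Together with (\ref{ends}), this gives
\[
q\delta(1-1/k)\le qc\le q-\tfrac12+\delta/(2k).
\]
As $k\ge4$, we get $\delta(3q/4-1/8)\le q-1/2<3q/4-1/8$. Thus $\delta<1$. Also $b<1$, since $b=1$ would give $a=0$ and $\delta\ge1$. This proves the claim about offsets.

If $\ell_i\ge2$, moving one period from run $i$ to run $j$ changes $\sum\omega_i^2$ by $2(\omega_j-\omega_i+1)$. So a minimising pattern has $\omega_i-\omega_j\le1$. If $\ell_i=1$, the same inequality follows from $o_i-o_j<1$. Consequently $\ell_i-\ell_j<2$ for all $i,j$. Finally $|a-b|\le|y-x|\le1/k$, and
\[
D=\sigma^2\big(\tfrac12-\tfrac1t\big)+\tfrac12(a-b)^2\le q-\tfrac12+\tfrac1{32}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:runs}
Let $k\ge4$ and $3\le t\le\infty$. The minimiser $\gamma^*$ is unique and equals the point $\gamma$ above. Every active sequence is simple and has at least two runs, whose lengths differ by at most $1$.
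\end{theorem}

\begin{proof}
We show that $h_s(\gamma)<\tilde h$ whenever $s$ is constant or not simple. If $r=1$, then $h_s=q(1-c)^2(k-1)/k<1\le\tilde h$.

If $r>t$, then $k>t$. For the best pattern with $t$ parts, Lemma \ref{lem:size} gives $\sum_i(\omega_i-\Omega/t)^2\le t/4$. By (\ref{h}), its value exceeds $h_s$ by at least $(r-t)(q-D)-t/(4k)>0$.

Suppose that $3\le r\le t$ and that $s$ is not simple, and let $\ell$ be its pattern. Weights are nonnegative, so $h_s\le h_\ell\le\tilde h$, and the first inequality is strict if all weights are positive. By Lemmas \ref{lem:sign} and \ref{lem:size}, equality throughout would require that $\gamma=0$, that some part of $\ell$ is $1$, and that all parts are at most $2$. At $\gamma=0$ the order of the parts is irrelevant. If two parts equal $1$, merging them increases $h_\ell(0)$ by at least $q-1/k>0$. If only one does, then $k=2r-1$, and merging it with another part increases $h_\ell(0)$ by $1-3/k>0$. Either way $h_\ell<\tilde h$.

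Thus $\max_sh_s(\gamma)=\tilde h$. The function $\E h_\ell$ is strictly convex, lies below $\max_sh_s$, and has minimum $\tilde h$ at $\gamma$. Hence $\gamma^*=\gamma$ and $h^*=\tilde h$. The assertion about lengths follows from Lemma \ref{lem:size}.
\end{proof}

When the lengths differ by at most $1$, $h_\ell$ is determined by $r$, $\ell_1$ and $\ell_r$. So fewer than $4\min(k,t)$ polynomials can be active, whereas the number of classes of sequences is a Bell number when $t\ge k$. The case $t=2$ is covered by Proposition \ref{prop:long} below.

\section{Examples of optimal designs}\label{sec:ex}

\subsection{4 periods}

The following result proves the conjecture in Section 5.2 of Bailey and Druilhet (2014).

\begin{proposition}\label{prop:four}
For $k=4$ and every $t\ge2$, the symmetric design generated by $[1\ 1\ 2\ 2]$ is universally optimal, and $h^*=(7t-8)/\{6(t-1)\}$.
\end{proposition}

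\begin{proof}
Put $\nu=1/(t-1)$ and $\gamma=(2,\,3-\nu,\,3-3\nu)/6$. For the pattern $(2,2)$ we have $\omega_1=4b$, $\omega_2=4a$ and $qc=b-\sigma/t$. So its gradient vanishes at $\gamma$, and its value is $(7-\nu)/6=(168-24\nu)/144\ge1$. The patterns $(1,3)$ and $(3,1)$ give less, because $0\le b+c-a<1$. Constant sequences give less than $1$.

Replacing the $f_u$ by unit coordinate vectors cannot decrease $h_s$, since $Q_t$ is a projection. Giving different treatments to all runs cannot decrease it either, since the weights are nonnegative. The last offset is the smallest, so for three and four runs it suffices to evaluate (\ref{h}) at $\gamma$, with $1/t$ replaced by $0$, for $(1,1,2)$ and $(1,1,1,1)$. The values are $(159-62\nu+27\nu^2)/144$ and $(102-76\nu+30\nu^2)/144$, both less than $(168-24\nu)/144$. Thus $\gamma$ is a minimiser and (\ref{grad}) holds for the pattern $(2,2)$ alone. The proof of Proposition \ref{prop:equiv} completes the argument.
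\end{proof}

\subsection{At least $t^2$ periods}

\begin{proposition}\label{prop:long}
Let $k\ge t^2$, and let $p$ be the remainder of $k$ modulo $t$. Then we may take $\gamma^*=0$, and
\[
h^*=\frac{(t-1)(k-t)}t-\frac{p(t-p)}{tk}.
\]
The active sequences are the simple sequences with $t$ runs whose lengths differ by at most $1$.
\end{proposition}

\begin{proof}
Let $h$ be the displayed value. At $\gamma=0$ the numbers $\omega_s(u)$ are integers with sum $k-r$. Among sequences with $r=t$, the maximum of (\ref{h}) is therefore $h$, and exactly the stated sequences attain it. If $r>t$, then $h_s(0)\le q(k-t-1)<h$. If $r<t$, then $\sum_u\omega_s(u)^2\ge(k-r)^2/r$, so
\[
tk\{h-h_s(0)\}\ge(t-r)\Big\{\frac{(k-r)^2}r-(t-1)k\Big\}-p(t-p).
\]
Write $k=t^2+j$, so that $j\ge p$. The expression in braces on the right is smallest at $r=t-1$, where it exceeds $2t+(t+1)j>p(t-p)$. Hence $h_s(0)<h$. Finally, under the uniform distribution on the cyclic shifts of an active pattern, each $\omega_i$ has mean $\Omega/t$. So the mean gradient at $0$ vanishes.
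\end{proof}

\section{Efficient designs with a reduced number of subjects}

\subsection{The best attainable efficiency}

Let $\lambda_1,\dots,\lambda_{t-1}$ be the eigenvalues of $(t-1)C_d/(nh^*)$ on the space of contrasts, with $\widetilde C_d$ in place of $C_d$ under model (\ref{m2}). By Proposition \ref{prop:equiv}, their geometric mean, harmonic mean and minimum are the $D$-, $A$- and $E$-efficiency factors of $d$. They satisfy
\[
\eff_E(d)\le\eff_A(d)\le\eff_D(d)\le1 .
\]
Call $d$ \emph{balanced for transitions} if $R_e$ is the same for all $t(t-1)$ transitions. This holds for symmetric designs, for designs strongly balanced on the periods in the sense of Bailey and Druilhet (2014), and in particular for their designs with $t(t-1)$ subjects.

\begin{theorem}\label{thm:main}
For each $k\ge5$ there are constants $\kappa_0,K_0>0$ such that the following statements hold, under either model, for all integers $t$ and $N$ with $t\le N\le\kappa_0t^3$.
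\begin{enumerate}
\item[(i)] Every exact or approximate design with at most $N$ distinct sequences satisfies
\[
1-\eff_D(d)\ge\kappa_0\sqrt{t/N}.
\]
\item[(ii)] If such a design is balanced for transitions, then $1-\eff_D(d)\ge\kappa_0\min(1,t^2/N)$.
\item[(iii)] There is an exact design with $N$ subjects for which
\[
1-\eff_A(d)\le K_0\sqrt{t/N}\qquad\text{and}\qquad1-\eff_E(d)\le K_0(t/N)^{1/4}\sqrt{\log t}.
\]
\end{enumerate}
\end{theorem}

The proof occupies the next two subsections. There $\kappa$ and $K$ denote positive constants that depend only on $k$ and may change from line to line. By decreasing $\kappa_0$, we may assume that $t$ is large and that $N\le t^3$. The vectors (\ref{z}) and the weights are evaluated at $\gamma^*=(a,b,c)$.

\subsection{Lower bounds for the loss of efficiency}

By (\ref{eqs}), the subjects who undergo a given transition must, on average, give equal weight to all the other treatments. We shall measure how badly this fails when there are few sequences. First we show that sequences with a third treatment cannot be avoided. Call a sequence \emph{good} if it is simple and has at least three runs.

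\begin{lemma}\label{lem:good}
Let $k\ge5$. There are $\kappa>0$ and a point $\gamma^\circ$, depending only on $k$, such that for all large $t$ we have $a\ge\kappa$, and $h_s(\gamma^\circ)\le h^*-\kappa$ for every sequence that is not good.
\end{lemma}

\begin{proof}
For $t\ge k$ the classes of sequences do not depend on $t$, and the coefficients of (\ref{h}) are affine in $1/t$. The minimisers lie in $[0,1]^3$, and the minimiser for $t=\infty$ is unique. So $\gamma^*$ and $h^*$ converge to their values for $t=\infty$, and it suffices to treat that case.

If $\gamma^*=0$, then $\bar P=\E(k-r)/k>0$, contrary to (\ref{id}). Hence $a>0$.

Let $\gamma^\circ$ minimise the maximum of $h_s$ over the sequences that are not good. Suppose that this minimum equals $h^*$. Then $\gamma^*$ is also a minimiser, so (\ref{grad}) holds for a distribution on active sequences that are not good. By Theorem \ref{thm:runs}, these have two runs, with $|\ell_1-\ell_2|\le1$. For this distribution, (\ref{stat}) becomes $ka=\E\omega_2$ and $kb=kc=\E\omega_1$, that is,
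\[
a=\frac{\E\ell_2-1}{k-1}\le\frac12,\qquad b=c=\frac{\E\ell_1-1}{k-2}\ge\frac13 .
\]
Thus $\delta>0$, and by (\ref{swap}) the only pattern used is $(\lfloor k/2\rfloor,\lceil k/2\rceil)$.

For $k=5$ this gives $\gamma^*=(\frac12,\frac13,\frac13)$ and $h^*=5/3$, whereas $h_{(2,1,2)}(\gamma^*)=76/45>5/3$. For $k\ge6$ it gives $\sigma\ge9/10$ and $\omega_1^2+\omega_2^2=k^2D$. The best pattern with three parts has total weight $k\sigma-(1-\sigma)\le k\sigma$. By Lemma \ref{lem:size}, it has $\sum\omega_i^2\le k^2\sigma^2/3+3/4$. Since $D\ge\sigma^2/2$, its value exceeds $h^*$ by at least
\[
-1+(k+1)D-\frac{k\sigma^2}3-\frac3{4k}\ \ge\ -1+\frac{(k+3)\sigma^2}6-\frac18\ >\ 0 .
\]
Both cases contradict the definition of $h^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i) and (ii)]
By Lemma \ref{lem:per} it suffices to treat model (\ref{m1}). Normalise $n=1$ and put $\epsilon=1-\eff_D(d)$. We may assume that $\epsilon$ is below a small constant depending on $k$, since otherwise there is nothing to prove. We have $\tr C_d\ge(1-\epsilon)h^*$. Applying (\ref{trace}) at $\gamma^*$ gives
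\begin{equation}\label{epsD}
\tr\Delta_d\le\epsilon h^*\le\epsilon k .
\end{equation}
Applying it at $\gamma^\circ$ gives $(1-\epsilon)h^*\le h^*-\kappa+K\pi(\text{good})$. So the good sequences have total proportion at least $2\kappa_1$, for some $\kappa_1>0$ depending only on $k$.

\emph{Step 1: removing highly replicated treatments.} Let $R(v)=\sum_{u=0}^tR_{vu}$ be the replication of $v$, so that $\sum_vR(v)=k$. For a constant $\Lambda$ to be chosen, let $V=\{v:R(v)>\Lambda/t\}$. Then $|V|\le kt/\Lambda$. Since $\sum_i\lambda_i\le t-1$, the nonnegative numbers $\lambda_i-1-\log\lambda_i$ have sum at most $-(t-1)\log(1-\epsilon)$. The inequality $\lambda\le2+2(\lambda-1-\log\lambda)$ shows that the sum of any $|V|$ of the $\lambda_i$ is at most $2|V|-2(t-1)\log(1-\epsilon)$. A sum of $|V|$ diagonal entries of $C_d$ is at most the sum of its $|V|$ largest eigenvalues. With (\ref{epsD}), this gives
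\[
\sum_{v\in V}(S_d)_{vv}\le K(\epsilon+1/\Lambda),
\]
where $K$ does not depend on $\Lambda$.

Suppose that the second run of a good sequence $s$ has treatment $v$. Coordinate $v$ of $z_j(s)$ is $-c/t$ in period $1$, and $a-\sigma/t$ at the start of the second run. By Lemma \ref{lem:good}, $s$ therefore contributes at least $\kappa\pi(s)$ to $(S_d)_{vv}$. Choose $\Lambda$ large and $\epsilon$ small, depending only on $k$. Then the good sequences whose second run has its treatment outside $V$ have total proportion at least $\kappa_1$. For $v\notin V$, let $T_{uvw}$ be the total proportion of good sequences whose first three runs have treatments $u,v,w$. Then $\sum T_{uvw}\ge\kappa_1$, and at most $N$ terms are nonzero. Sums over triples below are restricted to these terms.

\emph{Step 2: the information lost on each transition.} For a transition $e$ and a treatment $w$ not involved in it, put $U_e(w)=\sum_s\pi(s)n_e(s)\omega_s(w)\ge0$. Since $\Omega\le k$, we have $\sum_wU_e(w)\le kR_e$. On these $t-2$ coordinates, $G_e$ equals a constant minus $U_e(w)/k$. Hence
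\[
\|G_e\|^2\ge\frac1{k^2}\sum_wU_e(w)^2-\frac{R_e^2}{t-2}.
\]
Every run of a good sequence has weight at least $a$. So $U_{vu}(w)\ge aT_{uvw}$ and $U_{wv}(u)\ge aT_{uvw}$. By (\ref{trace}), (\ref{epsD}) and $\sum_eR_e=k$,
\begin{equation}\label{key}
\epsilon k+\frac k{t-2}\ \ge\ \frac{a^2}{k^2}\max\Big\{\sum\frac{T_{uvw}^2}{R_{vu}},\ \sum\frac{T_{uvw}^2}{R_{wv}}\Big\}\ \ge\ \frac{a^2}{k^2}\,Z,
\qquad Z=\sum\frac{T_{uvw}^2}{\sqrt{R_{vu}R_{wv}}}.
\end{equation}

\emph{Step 3: counting sequences.} We have $\sum R_{vu}R_{wv}\le\sum_{v\notin V}R(v)^2\le k\Lambda/t$. H\"older's inequality, with exponents $2$, $4$ and $4$, gives
\[
\kappa_1\le\sum T_{uvw}\le Z^{1/2}\Big(\sum R_{vu}R_{wv}\Big)^{1/4}N^{1/4}.
\]
Hence $Z\ge\kappa\sqrt{t/N}$, and (\ref{key}) gives $\epsilon\ge\kappa\sqrt{t/N}-K/t$. As $1/t\le\sqrt{\kappa_0}\sqrt{t/N}$, part (i) follows when $\kappa_0$ is small enough.

If $d$ is balanced for transitions, then $R_e\le k/\{t(t-1)\}$ for every transition. Also $\sum T_{uvw}^2\ge\kappa_1^2/N$. So $Z\ge\kappa t^2/N$. As $1/t\le\kappa_0t^2/N$, part (ii) follows in the same way.
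\end{proof}

\subsection{Designs attaining the bound}

Each transition that is used brings a nuisance parameter. On the other hand, if too few are used, a transition largely determines which treatment comes next. The following construction balances these two losses by allowing each treatment about $\sqrt{N/t}$ successors.

Put $B=\lfloor N/t\rfloor$ and $m=\lfloor\sqrt B\rfloor$, so that $m\le t$ and $m^2\le B\le4m^2$. By Theorem \ref{thm:runs}, we may regard $\pi^*$ as a distribution on patterns.
\begin{enumerate}
\item[]\emph{Step 1.} Choose independent uniform random permutations $\tau_1,\dots,\tau_m$ of the treatments.
\item[]\emph{Step 2.} Form $B$ cohorts of $t$ subjects. For each cohort, draw a pattern $\ell$ from $\pi^*$ and labels $g_1,\dots,g_{k-1}$ uniformly from $\{1,\dots,m\}$. All draws are independent.
\item[]\emph{Step 3.} Within a cohort, let each treatment be $v_1$ for one subject. That subject receives $v_1$ for $\ell_1$ periods, then $v_2$ for $\ell_2$ periods, and so on, where $v_{i+1}=\tau_{g_i}(v_i)$.
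\item[]\emph{Step 4.} Give arbitrary sequences to the remaining $N-tB$ subjects.
\end{enumerate}

The link between well-connected graphs and efficient block designs is classical; see Bailey and Cameron (2013). We need two published results. Below, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms of a matrix.

\emph{Friedman (2008), Theorem 1.1, for degree $4$.} Let $P$ and $P^\dagger$ be independent uniform $t\times t$ permutation matrices, and fix $\epsilon>0$. With probability tending to $1$ as $t\to\infty$, all eigenvalues of $P+P'+P^\dagger+(P^\dagger)'$ on the contrasts are at most $2\sqrt3+\epsilon$ in modulus. We use only the bound $7/2$.

\emph{Matrix Bernstein inequality [Tropp (2012), Theorem 1.6].} Let $W_i$ be independent $t\times t$ random matrices with mean zero, $\|W_i\|\le L$ and $\sum_i\E\|W_i\|^2\le\varsigma^2$. Then, for $\zeta>0$,
\[
\Pr\Big(\Big\|\sum_iW_i\Big\|\ge\zeta\Big)\le2t\exp\Big(-\frac{\zeta^2/2}{\varsigma^2+L\zeta/3}\Big).
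\]

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
We may assume that $m$, and hence $t$, exceeds a constant depending on $k$, since otherwise the bounds are trivial for large $K_0$. We discard the last $N-tB$ subjects, which cannot increase the information.

\emph{A larger model.} Call the $\ell_i$ periods assigned to $v_i$ the $i$th segment. Give period $1$ the effect $\eta_{0,v_1}$ and the first period of segment $i+1$ the effect $\eta_{g_i,v_i}$. Give the other periods of segment $i$ the effect $\phi_{v_i}$. Here $\eta_0,\dots,\eta_m\in\mathbb R^t$ are free nuisance parameters. Together with subject effects, this contains model (\ref{m1}): take $\eta_{0,v}=\xi_{v0}$ and $\eta_{g,v}=\xi_{\tau_g(v),v}$, even if $\tau_g(v)=v$. Let $C^\circ$ be its information matrix for $\phi$.

In a given cohort and period, the effects run once through the entries of $\phi$, or of one $\eta_g$. Suppose that $\phi$ is a contrast, and subtract the cohort mean in each period. This removes any period effects, centres each $\eta_g$ and leaves $\phi$ unchanged. It cannot increase the within-subject sum of squares. Therefore
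\begin{equation}\label{cmp}
C^\circ\le\widetilde C_d\le C_d .
\end{equation}
Attach the vectors $cf_v$ and $af_{\tau_g(v)}+bf_v$ to the new nuisance cells $(0,v)$ and $(g,v)$. The proof of Lemma \ref{lem:dec} applies unchanged, and gives $C^\circ=S-\Delta$. For $0\le g\le m$, let $\Gamma_g$ be the $t\times t$ matrix whose row $v$ is $G_{(g,v)}'$.

\emph{Two bounds from long segments.} Call a pattern or cohort \emph{rich} if at least two of its lengths exceed $1$. An active pattern that is not rich has $k-r\le1$, and so $h_\ell(0)\le1$. By (\ref{low}) and (\ref{grad}),
\[
4/3\le h^*\le\sum_\ell\pi^*(\ell)h_\ell(0)\le1+k\pi^*(\text{rich}).
\]
Thus a cohort is rich with probability at least $1/(3k)$. By the binomial tail bound, with probability at least $1-me^{-\kappa m}$, each label occurs as $g_1$ in at least $\kappa m$ rich cohorts. A vector $Y\in\mathbb R^k$ with a zero entry satisfies $\|Q_kY\|^2\ge\|Y\|^2/k$. On this event, the quadratic term in (\ref{Delta}) is therefore at least $\kappa(B\|\eta_0\|^2+m\sum_{g\ge1}\|\eta_g\|^2)$. Hence
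\begin{equation}\label{Dup}
0\le\Delta\le K\Big(\frac{\Gamma_0'\Gamma_0}B+\frac1m\sum_{g=1}^m\Gamma_g'\Gamma_g\Big).
\end{equation}

Next, condition on the patterns and group the rich cohorts into pairs. With probability tending to $1$ as $m\to\infty$, there are at least $\kappa B$ pairs. In each rich cohort, let $i<j$ be the first two segments of length at least $2$. With probability $1-O(1/m)$, all the labels of a given pair are distinct. Given such labels, its two maps $v_i\mapsto v_j$ are independent uniform permutations. By Friedman's theorem, with probability tending to $1$ the $2t$ subjects of the pair satisfy
\[
\sum(\theta_{v_i}-\theta_{v_j})^2\ge\tfrac12\|\theta\|^2\qquad\text{for every contrast }\theta .
\]
By Markov's inequality, with probability tending to $1$ at least half of the pairs do so. Whatever the nuisance parameters, each of these subjects contributes at least $(\theta_{v_i}-\theta_{v_j})^2/2$ to the sum of squares defining $\theta'C^\circ\theta$. Thus
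\begin{equation}\label{gap}
C^\circ\ge\kappa BQ_t .
\end{equation}

\emph{Conditional means.} Let $P_g$ be the permutation matrix with ones in the positions $(v,\tau_g(v))$. Put $F=m^{-1}\sum_gP_g$ and $\Pi=F-J_t/t$. Then $F^jQ_t=\Pi^j$ for $j\ge1$, $\|\Pi\|\le1$ and $\E\|\Pi\|_F^2=(t-1)/m$. Given $\tau=(\tau_1,\dots,\tau_m)$, each of $S,\Gamma_0,\dots,\Gamma_m$ is a sum of $B$ independent, identically distributed contributions from the cohorts. Each contribution is a bounded linear combination of permutation matrices, multiplied by $Q_t$, so its operator norm is at most $K$. For $g\ge1$, a contribution to $\Gamma_g$ is nonzero with probability at most $k/m$.

Because the labels are independent, for $g\ge1$ we have
\begin{align*}
\E(\Gamma_g\mid\tau)&=\frac Bm\sum_\ell\pi^*(\ell)\sum_{i<r}\Big\{aP_g+bI_t-\frac1k\sum_{j\le i}\omega_j(F')^{i-j}-\frac1k\sum_{j>i}\omega_jP_gF^{j-i-1}\Big\}Q_t,\\
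\E(\Gamma_0\mid\tau)&=B\sum_\ell\pi^*(\ell)\Big\{cI_t-\frac1k\sum_j\omega_jF^{j-1}\Big\}Q_t .
\end{align*}
Apart from the factors $B/m$ and $B$, the terms without a positive power of $F$ or $F'$ have as coefficients the $\pi^*$-means of
\[
\sum_{i<r}(a-\omega_{i+1}/k),\qquad\sum_{i<r}(b-\omega_i/k),\qquad c-\omega_1/k .
\]
These means are $O(1/t)$, by (\ref{stat}) and (\ref{p}).

Similarly, a subject contributes $\sum_{i,j}\chi_{ij}f_{v_i}f_{v_j}'$ to $S$, with bounded coefficients $\chi_{ij}$ determined by its pattern. Taking the trace for distinct $v_i$ shows that $\sum_i\chi_{ii}=h^*+O(1/t)$. For $i\le j$, the sum of $f_{v_i}f_{v_j}'$ over a cohort has mean $F^{j-i}Q_t$, given $\tau$ and the pattern. Consequently, if $|\cdot|$ denotes either of our two norms,
\begin{equation}\label{means}
m\,|\E(\Gamma_g\mid\tau)|+|\E(\Gamma_0\mid\tau)|+|\E(S\mid\tau)-Bh^*Q_t|\le KB\big(|\Pi|+|Q_t|/t\big)\qquad(g\ge1).
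\end{equation}

\emph{The $A$-criterion.} Adding the conditional variances to the squares of (\ref{means}) gives
\[
\E\|\Gamma_g\|_F^2\le K\Big(\frac{Bt}m+\frac{B^2t}{m^3}\Big)\le Ktm\quad(g\ge1),\qquad
\E\|\Gamma_0\|_F^2+\E\|S-Bh^*Q_t\|_F^2\le\frac{KtB^2}m .
\]
If the labels of a cohort are distinct, then $v_2,\dots,v_r$ are independent and uniform for each of its subjects. So the expected number of subjects whose $v_i$ are not all distinct is at most $KtB/m$. Every other subject contributes exactly $h^*$ to $\tr S$. By Markov's inequality, with probability at least $3/4$ we have (\ref{Dup}), (\ref{gap}) and
\[
\tr S\ge tBh^*(1-K/m),\qquad\tr\Delta\le KtB/m,\qquad\|S-Bh^*Q_t\|_F^2\le KtB^2/m .
\]
Since $0\le\Delta\le S\le KBI_t$, we then also have $\|\Delta\|_F^2\le KB\tr\Delta\le KtB^2/m$.

Let $\mu_1,\dots,\mu_{t-1}$ be the eigenvalues of $C^\circ/(Bh^*)$ on the contrasts. We have shown that $\mu_i\ge\kappa$, and that the averages of $1-\mu_i$ and of $(1-\mu_i)^2$ are at most $K/m$. The identity
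\[
1/\mu=1+(1-\mu)+(1-\mu)^2/\mu
\]
shows that the average of $1/\mu_i$ is at most $1+K/m$. By (\ref{cmp}), the ordered eigenvalues satisfy $\lambda_i\ge\mu_iB(t-1)/N\ge\mu_i(1-K/m)$. Hence $\eff_A(d)\ge1-K/m$, which is the first bound.

\emph{The $E$-criterion.} We may assume that $m\ge\log t$, since otherwise the second bound is trivial. Apply the Bernstein inequality to $m\Pi$ and, conditionally on $\tau$, to $S,\Gamma_0,\dots,\Gamma_m$. With probability at least $3/4$, we have simultaneously $\|\Pi\|\le K\sqrt{(\log t)/m}$ and
\begin{gather*}
\|S-\E(S\mid\tau)\|+\|\Gamma_0-\E(\Gamma_0\mid\tau)\|\le K\sqrt{B\log t},\\
\|\Gamma_g-\E(\Gamma_g\mid\tau)\|\le K\sqrt{m\log t}\qquad(1\le g\le m).
\end{gather*}
By (\ref{means}) and (\ref{Dup}), these give $\|S-Bh^*Q_t\|\le KB\sqrt{(\log t)/m}$ and $\|\Delta\|\le KB(\log t)/m$. So every $\lambda_i$ is at least $1-K\sqrt{(\log t)/m}$. The construction therefore meets both bounds with probability at least $1/2$.
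\end{proof}

\subsection{Comments}

Fix $k\ge5$ and let $t\to\infty$. By Theorem \ref{thm:main}(i) and Proposition \ref{prop:equiv}, the least number of distinct sequences in a universally optimal approximate design has exact order $t^3$. Near-optimality needs far fewer subjects: within the range of the theorem, $A$- or $D$-efficiency can tend to $1$ if and only if $N/t\to\infty$. The restriction $k\ge5$ cannot be dropped, since for $k=4$ Proposition \ref{prop:four} gives a universally optimal design with $t(t-1)$ subjects.

For $N=t(t-1)$, the size considered by Bailey and Druilhet (2014), the smallest loss of $A$- or $D$-efficiency has order $t^{-1/2}$, and the designs constructed above also have $E$-efficiency tending to $1$. In contrast, every design of that size which is balanced for transitions loses at least a fixed fraction on all three criteria.

We have not tried to optimise the constants, and Theorem \ref{thm:main} makes no claim about the designs tabulated by those authors for $t\le10$. For the $E$-criterion our upper and lower bounds do not match, and the exact order of the loss remains open.

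\end{document}
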